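# A short convergence proof for separating plane algorithms with multiple cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of Nurminski's convergence theorem for the separating plane algorithm with multiple cuts. The setting is that of the original proof. The objective is a finite convex function on a finite-dimensional space, its minimum is attained, and a strict lower bound for it is known. Separating planes come from projection, and estimates are updated with the value of the support problem restricted by the cuts. The cuts may change freely, provided that they retain the solution and leave that problem solvable. The proof applies Dini's covering argument to one increasing sequence of convex functions. It needs no subsequences, no limits of sets and no bounds on the generated conjugate variables.

**Keywords:** convex optimization, conjugate function, separating plane, cutting plane, Dini's theorem

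## Introduction and Notations

Let $E$ be a finite-dimensional Euclidean space and let $f:E\to\mathbb R$ be convex and possibly nonsmooth. Our subject is the problem

$$\min_{x\in E} f(x)=f_\star , \tag{1}$$

in which the minimum is assumed to be attained.

The separating plane algorithm (SPA) of Nurminski [1] solves (1) by approximating the epigraph of the conjugate of $f$. Versions with one additional cut were studied by Vorontsova [2] and by Vorontsova and Nurminski [3]. Nurminski [4] then introduced the algorithm with multiple cuts (SPA-MC), whose convergence is Theorem 1 of that paper. The later work [5] treats an idealized method, which projects onto the exact epigraph and has no additional cuts.

The only earlier argument for general cuts known to us is the one in [4]. It introduces Kuratowski limits of the approximations, shows that the projection distances are monotone, and extracts a convergent subsequence of projection residuals. It then passes to the limit in a projection inequality and a support inequality. This passage needs two further facts, which are not proved there: the support points must have a limit point, and the residuals at iterations $k$ and $k+1$ must have the same limit along the subsequence.

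We keep those two inequalities and dispense with the rest. Read in the primal space, they say that an increasing sequence of convex functions gains at least the projection distance at each trial point. If the algorithm failed to converge, there would be infinitely many gains of a fixed size inside one ball, and Dini's argument excludes this.

The tools are classical. Combining retained cuts with compactness goes back to Cheney and Goldstein [6] and Kelley [7]. Increasing sequences of cutting plane models, with a common Lipschitz constant, are used in the convergence proofs of [8, 9]. The covering argument is the usual proof of Dini's theorem [10, Theorem 7.13], and we write it out. From convex analysis we need only the optimality condition for a projection and the continuity of a finite convex function on $E$ [11, Corollary 10.1.1].

As in [4], the inner product is written $gx$, the norm is $\|x\|$, and $\operatorname{dist}$ and $\operatorname{co}$ stand for Euclidean distance and convex hull. The conjugate of $f$ is $f^\star(g)=\sup_x\{gx-f(x)\}$, so that $f^\star(0)=-f_\star$.

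## 1 Separating Planes by Projection

By the definition of the conjugate,

$$(g,\mu)\in\operatorname{epi}f^\star \iff gx-\mu\le f(x)\ \text{ for all } x\in E. \tag{2}$$

Thus $\operatorname{epi}f^\star$ is closed, convex and stable under upward shifts. SPA looks for its lowest point on the vertical axis, namely $(0,f^\star(0))$.

At iteration $k$ the algorithm has an estimate $v_k\le f^\star(0)$ and a finite bundle $\mathcal B^k\subset\operatorname{epi}f^\star$. As in [4], the bundle always contains a fixed point $(0,\alpha)$ with $\alpha>f^\star(0)$. It generates the polyhedron

$$L^k=\operatorname{co}\mathcal B^k+\{0\}\times\mathbb R_+\subset\operatorname{epi}f^\star .$$

Suppose that $v_k$ is finite, and put $d_k=\operatorname{dist}((0,v_k),L^k)$. If $d_k=0$, then $(0,v_k)\in\operatorname{epi}f^\star$, and hence $v_k=f^\star(0)$.

Otherwise let $(z^k,v_k+\tau_k)$ be the point of $L^k$ nearest to $(0,v_k)$. The optimality condition for this projection is

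$$gz^k+\tau_k(\mu-v_k)\ \ge\ \|z^k\|^2+\tau_k^2=d_k^2>0,\qquad (g,\mu)\in L^k. \tag{3}$$

Substituting $(0,\alpha)$ shows that $\tau_k>0$. The next trial point is $x^k=-z^k/\tau_k$, which scales the normal $(z^k,\tau_k)$ to the form $(x^k,-1)$. (The normalization printed after formula (7) of [4] has the sign reversed.) Since $d_k=\tau_k\sqrt{1+\|x^k\|^2}$, division of (3) by $-\tau_k$ gives

$$v_k+gx^k-\mu\ \le\ -d_k\sqrt{1+\|x^k\|^2},\qquad (g,\mu)\in L^k. \tag{4}$$

## 2 Additional Cuts

The cuts at iteration $k$ form a set $Q_k\subset E\times\mathbb R$ containing $(0,f^\star(0))$. The choice $Q_k=E\times\mathbb R$ gives the basic SPA. The complete method is as follows.

> **Algorithm 1: SPA-MC.**
>
> **Data:** A finite bundle $\mathcal B^0\subset\operatorname{epi}f^\star$ containing $(0,\alpha)$, and an outer approximation $U^0\supset\operatorname{epi}f^\star$. Repeat for $k=0,1,\dots$
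>
> **Step 1. Estimate:** put $v_k=\inf\{\mu:(0,\mu)\in U^k\}$.
>
> **Step 2. Separate:** if $v_k=-\infty$, choose any $x^k$. If $(0,v_k)\in L^k$, stop. In the remaining case obtain $x^k$ by projection, as in Section 1.
>
> **Step 3. Support:** find a minimizer $(g^k,\mu_k)$ in
> $$\gamma_k=\min\{\mu-gx^k:(g,\mu)\in\operatorname{epi}f^\star\cap Q_k\}. \tag{5}$$
>
> **Step 4. Update:** put
> $$\mathcal B^{k+1}=\mathcal B^k\cup\{(g^k,f^\star(g^k))\},\qquad U^{k+1}=U^k\cap\{(g,\mu):\mu-gx^k\ge\gamma_k\}.$$

The point $(0,f^\star(0))$ is feasible in (5). Hence $\gamma_k\le f^\star(0)$, and this point stays in every $U^k$. It follows that

$$L^k\subset L^{k+1}\subset\operatorname{epi}f^\star,\qquad v_k\le v_{k+1}\le f^\star(0). \tag{6}$$

Moreover $\mu_k\ge f^\star(g^k)$ and $v_{k+1}\ge\gamma_k$, so

$$(g^k,\mu_k)\in L^{k+1},\qquad v_{k+1}+g^kx^k-\mu_k\ge0. \tag{7}$$

In particular, $v_k$ is finite for $k\ge1$.

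As in [4], Step 3 presupposes that a minimizer exists. This is automatic when $Q_k$ is closed. Indeed, only feasible points with $\mu-gx^k\le f^\star(0)$ matter. By (2) they satisfy $gy\le f(x^k+y)+f^\star(0)$ for all $y$, and taking for $y$ the basis vectors and their negatives bounds $g$. The inequalities $-f(x^k)\le\mu-gx^k\le f^\star(0)$ then bound $\mu$, so these points form a nonempty compact set.

## 3 Convergence

We now prove Theorem 1 of [4], where the estimates $v_k$ are denoted by $v_U^k$.

**Theorem 1.** *Let $f$ be as in (1) and let $\alpha>f^\star(0)$. Run Algorithm 1 with any sets $Q_k\ni(0,f^\star(0))$ for which the minima (5) are attained, for instance any closed ones. Then either the algorithm stops with $v_k=f^\star(0)$, or*

$$\lim_{k\to\infty}v_k=f^\star(0)=-\min_x f(x).$$

*Proof.* The stopping case was settled in Section 1, so let the run be infinite. For $k\ge1$ define the convex piecewise affine function

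$$\phi_k(x)=v_k+\max_{(g,\mu)\in L^k}\{gx-\mu\}.$$

From $(0,\alpha)\in L^k$, (6) and (2) we get

$$v_1-\alpha\le\phi_k\le\phi_{k+1}\le f+f^\star(0).$$

The pointwise limit $\phi$ of the $\phi_k$ is therefore finite and convex, hence continuous. By (7), $\phi(x^k)\ge\phi_{k+1}(x^k)\ge0$.

Suppose that $v=\lim v_k<f^\star(0)$. The compact segment $\{0\}\times[v_1,v]$ then lies at a distance $\delta>0$ from the closed set $\operatorname{epi}f^\star$. So $d_k\ge\delta$, and (4) yields

$$v_1-\alpha\le\phi_k(x^k)\le-\delta\sqrt{1+\|x^k\|^2}.$$

Consequently all $x^k$ lie in one closed ball $B$, and $\phi(x^k)-\phi_k(x^k)\ge\delta$ for every $k\ge1$.

The open sets $G_k=\{x:\phi(x)-\phi_k(x)<\delta\}$ increase with $k$ and cover $E$, so one of them contains the compact ball $B$. But $x^k\in B\setminus G_k$ for every $k\ge1$, a contradiction. $\square$

**Other update rules.** The proof uses only (4), (6), (7) and $(0,\alpha)\in L^k$. One may therefore store $(g^k,\mu_k)$ in place of $(g^k,f^\star(g^k))$, add further points of $\operatorname{epi}f^\star$ to the bundle, or shrink $U^{k+1}$ in any way that retains $(0,f^\star(0))$.

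One may also update $U^k$ with a half-space $\mu\ge gy-f(y)$, which contains all of $\operatorname{epi}f^\star$, whenever $-f(y)\ge\gamma_k$. For affine cuts $gy^i+\mu\le b_i$, such a point $y$ is available when Step 3 is solved through its dual as in [4] and optimal multipliers $\lambda_i\ge0$ are found. In that case

$$-\gamma_k=f(y)+\sum_i\lambda_i\bigl(b_i+f(y)\bigr),\qquad y=\frac{x^k-\sum_i\lambda_iy^i}{1+\sum_i\lambda_i},$$

and each term $\lambda_i(b_i+f(y))$ is nonnegative because $b_i\ge f^\star(0)\ge-f(y)$.

**The formulation of the algorithm.** Algorithm 1 separates by projection and updates the estimate with the restricted value $\gamma_k$. Both rules are those used in the convergence proof of [4]. The pseudocode there is less precise: it allows any strictly separating plane, and it displays the unrestricted half-space $\mu\ge gx^k-f(x^k)$ even when cuts are present. Two examples show that the theorem cannot hold under these readings. In both, $E=\mathbb R$, $f^\star(0)=0$, $\mathcal B^0=\{(0,1)\}$ and $U^0=\mathbb R^2$.

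1. *Arbitrary strict separation.* Take $f(x)=|x|$, no cuts, and $x^k=1+2^{-k}$. Then $\operatorname{epi}f^\star=[-1,1]\times\mathbb R_+$ and $v_k=-x^{k-1}$ for $k\ge1$. On $L^k$ we have $\mu-gx^k\ge-x^k>v_k$, so the separation is strict. Yet $v_k\to-1$.

2. *A restricted support point with the unrestricted half-space.* Take $f(x)=|x-1|$, $x^0=0$, and the cuts $\mu\le0$ and $\mu\le2g$. They reduce $\operatorname{epi}f^\star=\{(g,\mu):|g|\le1,\ \mu\ge g\}$ to the point $(0,0)$. Then $L^k=\{0\}\times\mathbb R_+$, $x^k=0$ and $v_k=-f(0)=-1$ for all $k\ge1$.

If the unrestricted half-space is used and its own support point $(g,f^\star(g))$, with $g\in\partial f(x^k)$, is put in the bundle, then (7) holds for that point and the proof applies unchanged.

## Conclusion

The convergence of SPA-MC, with separation by projection and the update (7), follows from the monotonicity of the functions $\phi_k$. A positive limiting gap would both confine the trial points to a ball and force a fixed increase of $\phi_k$ at each of them, which Dini's argument rules out. The cuts enter only through (6) and (7), so any new rule for generating them is covered once these two relations are checked.
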